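# Trust-aware multi-armed bandits without alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm that advises a human is useful only when its advice is followed. Cai and Zhang (2024) showed that evolving trust need not raise the regret above order $\sqrt{KH}$ at long horizons. They assumed that the human already trusts an optimal arm and that her trust obeys one known formula. We remove both assumptions. The set of trusted arms is arbitrary, and the probability of compliance is approximately an unknown monotone function, or *link*, of the fraction of past recommendations that were trusted. Trust and reward can then conflict, and the best policy first builds trust and later spends it. We give an algorithm that competes with this policy in a single interaction, and we determine the minimax dependence on the horizon up to logarithmic factors. The answer is governed by the flatness of the link. Apart from a burn-in term, the minimax regret is $\widetilde\Theta(\sqrt{KH})$ when the slope is bounded below and $\widetilde\Theta(K^{1/3}H^{2/3})$ when plateaus are allowed. Every exponent of $H$ between $1/2$ and $2/3$ occurs.

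**Keywords:** multi-armed bandit, human trust, misalignment, policy regret, minimax optimality

## 1 Introduction

In many sequential decision problems, an algorithm recommends actions and a person decides whether to take them. Her willingness depends on what has been recommended before. Cai and Zhang (2024) captured this in the trust-aware multi-armed bandit (MAB). An *implementer* has a hidden set of trusted arms. She follows the *policy-maker* with probability roughly equal to the fraction of earlier recommendations that lay in this set, and otherwise acts on her own. Cai and Zhang proved that the upper confidence bound (UCB) algorithm can suffer nearly linear regret in this model. They also proved that learning the trust set and then staying inside it gives regret $\widetilde O(\sqrt{KH}+K^4)$ with $K$ arms and horizon $H$.

That guarantee rests on two premises. The first is *alignment*: some optimal arm is trusted, so earning trust never requires giving up reward. Yet advice is most valuable when the person is mistaken about what is best. The second premise is that the trust dynamics are known exactly. Cai and Zhang pose the treatment of broader trust models as an open problem.

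Without alignment, the problem changes character. Suppose that the implementer trusts and habitually uses one mediocre arm. Recommending that arm changes nothing. Always recommending the best arm soon makes her stop listening. As we shall see, the optimal policy recommends her arm for the first $H/e$ rounds and the best arm afterwards. In general, the right moment to switch depends on the rewards and on how she responds to a falling track record. The switch cannot be undone cheaply, and the policy-maker must choose its time before seeing its consequences. This leads to the question:

> *What is the statistical price of managing trust when trust conflicts with reward and its dynamics are unknown?*

### 1.1 Contributions

We allow any trust set and a nonparametric family of trust dynamics, described by an unknown link $\phi$. Regret is measured against the best fully adaptive policy that knows the instance.

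We first solve the planning problem for every link (Theorem 1). We then give a learning algorithm whose regret is controlled by a single flatness modulus of $\phi$ (Theorem 2), and show that this modulus is the right measure of difficulty (Theorem 3 and Corollary 1). The table lists three consequences. It omits logarithmic factors and an additive $K^4$ in the upper bounds.

| Class of links | Minimax regret |
|---|---|
| $\phi(x+s)-\phi(x)\gtrsim s$ | $\sqrt{KH}$ |
| $\phi(x+s)-\phi(x)\gtrsim s^p$, where $p>1$ | $H^{2p/(3p+1)}$ for fixed $K$ |
| Plateaus allowed | $K^{1/3}H^{2/3}$ |

The first row extends the rate of Cai and Zhang to the setting in which neither premise holds. The other rows show that trust can make learning polynomially harder in $H$. Finally, Theorem 4 shows that a positive floor on compliance can force regret $\widetilde\Omega(H^{2/3})$ even when the slope is bounded below.

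### 1.2 Related work

**Trust-aware decision-making.** The interaction protocol and the idea of a separate stage that identifies the trust set are due to Cai and Zhang (2024). Their update rule derives from the Beta model of Guo and Yang (2021). Chen et al. (2020) compute robot policies that earn trust on easy tasks before attempting risky ones. Arcaklioglu and Eksin (2026) analyze long-run trust under parametric reporting policies. We know of no earlier regret guarantee for the trust-aware MAB without alignment.

**Strategizing against learning agents.** Braverman et al. (2018) and Deng et al. (2019) study how to exploit an agent who reacts to historical averages. Guruganesh et al. (2024) prove that the optimal linear contract against such an agent is held fixed for a while and then left to "free-fall". Theorem 1 is the analogue of that result for trust. Its proof uses the integration by parts behind most rapid approach paths (Spence and Starrett, 1975). Those works concern planning, whereas our main subject is the cost of learning the plan.

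**Multi-armed bandits.** Della Penna et al. (2016) and Kallus (2018) study noncompliance without trust dynamics. Lindner et al. (2021) and Tang et al. (2021) study other long-term effects of actions. Our benchmark is a form of policy regret (Arora et al., 2012). Several of our ingredients have precedents:

- Explore-then-commit gives square-root regret under a quadratic loss in pricing (Broder and Rusmevichientong, 2012).
- Costly information gives the exponent $2/3$ in partial monitoring (Bartók et al., 2014).
- Flatness governs the accuracy of noisy bisection (Castro and Nowak, 2008).

A difficulty specific to our setting is that the link can be queried only by moving an average over the entire past.

### 1.3 Notation

Write $[K]=\{1,\dots,K\}$, $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. We assume $H\ge K\ge2$ and set $\iota=\log(2H)$. A regularity parameter $L\ge2$ is fixed throughout, and $\sigma=1/(4L^2)$. The positive constants $c,C,C_0,C_1,\dots$, and those implicit in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $L$. A tilde hides powers of $\iota$.

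### 1.4 Organization

Section 2 defines the model, and Section 3 states the algorithm and the theorems. Section 4 develops the identity on which the analysis rests. Section 5 lists open questions. Complete proofs are in the appendices.

## 2 Problem formulation

**Trust-aware multi-armed bandit.** Arm $k\in[K]$ produces i.i.d. rewards in $[0,1]$ with mean $r(k)$. Let $r^\star=\max_k r(k)$. In round $h\in[H]$, the policy-maker recommends an arm $a_h^{\mathsf{pm}}$.

**Decision implementation deviation.** The implementer follows the recommendation ($\chi_h=1$) with probability $t_h$, conditionally on the past and on $a_h^{\mathsf{pm}}$. Otherwise ($\chi_h=0$) she draws an arm from a fixed distribution $\pi^{\mathsf{own}}$, whose mean reward is $r^{\mathsf{own}}$. Her own draw and the current rewards are independent of each other, of the past, of $a_h^{\mathsf{pm}}$ and of $\chi_h$. The policy-maker observes $\chi_h$, the pulled arm $a_h^{\mathsf{ac}}$ and its reward.

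**Trust update mechanism.** The trust set $\mathcal T\subseteq[K]$ is arbitrary. Define

$$
y_h=\mathbf 1\{a_h^{\mathsf{pm}}\in\mathcal T\},\qquad \alpha_h=1+\sum_{i<h}y_i,\qquad \beta_h=h+1-\alpha_h,\qquad x_h=\frac{\alpha_h}{h+1}.
$$

We call $x_h$ the *approval level*.

**Assumption 1.** There is a link $\phi:[0,1]\to[0,1]$ such that $|t_h-\phi(x_h)|\le L/\sqrt h$ for every round and every history.

**Assumption 2.** The link is *regular*: it is nondecreasing and $L$-Lipschitz, and

$$
\phi(0)=0,\qquad \phi(1)=1,\qquad \phi(x)\ge x/L,\qquad 1-\phi(x)\ge(1-x)/L .
$$

The policy-maker knows $K$, $H$ and $L$. It does not know $r$, $\pi^{\mathsf{own}}$, $\mathcal T$ or $\phi$, and it does not observe $t_h$ or $y_h$.

**Remark 1.** For suitable $L$, the assumptions cover the following models.

- The rule of Cai and Zhang, $t_h=x_h$.
- Beta updates with any positive initial counts and unequal positive weights $\lambda_1,\lambda_0$ on approvals and disapprovals, as in Guo and Yang (2021). Here $\phi(x)=\lambda_1x/(\lambda_1x+\lambda_0(1-x))$.
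- The Bayesian predictive probability of approval under any prior density bounded above and below. The posterior density is at most a constant times that of $\mathrm{Beta}(\alpha_h,\beta_h)$, so its mean is $x_h+O(h^{-1/2})$.
- Any of these followed by an unknown regular response curve, which may have plateaus.

**Goal.** For a policy $\pi$, let $V(\pi)=\mathbb E\sum_{h\le H}r(a_h^{\mathsf{ac}})$. Let $V^\star$ be the supremum of $V$ over all non-anticipating policies that know the instance and observe $t_h$. We seek to minimize

$$
\mathsf{reg}_H(\pi)=V^\star-V(\pi).
$$

If an optimal arm is trusted, then $V^\star=Hr^\star-O(\sqrt H)$. Up to this error, our definition extends the usual regret.

Let $r^{\mathsf{t}}$ and $r^{\mathsf{u}}$ be the best mean rewards among the trusted and the untrusted arms. Put

$$
u=r^{\mathsf t}-r^{\mathsf{own}},\qquad v=r^{\mathsf u}-r^{\mathsf{own}},\qquad g=v-u,\qquad m=|v|\vee|g|\le1 .
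$$

If one class is empty, set $u=v=r^\star-r^{\mathsf{own}}$. We always have $u\vee v\ge0$. When both classes are nonempty, alignment means $g\le0$.

## 3 Main results

### 3.1 Sub-optimality of trust preservation

For $0\le z\le b\le1$, the *plan* $(b,z)$ recommends a trusted arm in round $h$ if and only if

$$
\alpha_h<\alpha_h^{b,z}:=b(h+1)\wedge z(H+2). \tag{1}
$$

When $b>0$, it holds the approval level at $b$ for about $Hz/b$ rounds. It then recommends only untrusted arms, so that the level falls to $z$. For $0<z\le b$, define

$$
\Lambda_b(z)=\frac{\phi(z)}z-\int_z^b\frac{\phi(\theta)}{\theta^2}\,d\theta=\frac{\phi(b)}b-\int_z^b\frac{d\phi(\theta)}{\theta}. \tag{2}
$$

This function is nondecreasing in $z$. The next theorem is proved in Appendix A.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $g>0$ and $v>0$. Let $b^\star=1\wedge(v/g)$. The equation $\Lambda_{b^\star}(z)=u_+/v$ has a solution $z^\star\in[\sigma b^\star,b^\star]$, and*

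$$
V^\star=H\big(r^{\mathsf{own}}+v\,\phi(z^\star)\big)+O(\sqrt H).
$$

*The plan $(b^\star,z^\star)$, run with the best arm of each class, attains $V^\star$ up to $O(\sqrt H)$.*

For $\phi(x)=x$, we have $\Lambda_b(z)=1-\log(b/z)$, so spending begins near round $H\exp(u_+/v-1)$. In the example from the introduction, $u=0$, and the optimal improvement over acting alone is $vH/e+o(H)$. The best fixed mixture of arms improves by $vH/4+o(H)$. A policy that stays in the trust set for all but $o(H)$ rounds improves by only $o(H)$. In particular, the algorithm of Cai and Zhang can have linear regret once alignment fails.

### 3.2 Build-and-spend algorithm

The algorithm takes an accuracy parameter $\epsilon\in(0,1]$ and uses

$$
M_0=\lceil C_0K^2\iota\rceil,\qquad M=\lceil C_1\iota(K\epsilon^{-2}+K^4)\rceil,\qquad \gamma_n=C_2\sqrt{K\iota/n}.
$$

The constants $C_0,C_1,C_2$, and $C_3$ below, are chosen sufficiently large in this order. The algorithm computes $\alpha_h$ and $x_h$ from its own labels of the arms, and it halts when round $H$ is completed.

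Once an arm of each type is known, two subroutines are available for $z\in(0,1)$.

- $\mathrm{Steer}(z)$ recommends a trusted arm if $x_h<z$ and an untrusted arm otherwise, until $|\alpha_h-z(h+1)|\le1$.
- $\mathrm{Probe}(z,n)$ runs $\mathrm{Steer}(z)$ and applies the same rule for $n$ further rounds. It returns the average of $\chi_h$ over those $n$ rounds.

**Stage 1: trust set identification.** A plateau can hide changes in the approval level. This stage therefore locates a steep part of the link and tests the arms there. Let $\kappa=1/(16KL)$.

1. Recommend arms $k=1,2,\dots$ in turn, each for $2M_0$ rounds. Let $Y_k$ be the average of $\chi_h$ over the last $M_0$ of these rounds. Give arm 1 the label $y=\mathbf 1\{Y_1\ge1/2\}$, where 1 means trusted. Stop at the first $k\ge2$ with $|Y_k-y|\ge4\kappa$. Label this arm $1-y$ and its predecessors $y$. If there is no such $k$, run UCB on all arms for the rest of the horizon.
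2. Call $\mathrm{Probe}(\theta_j,M_0)$ at equally spaced points $\frac1{4L}=\theta_0<\dots<\theta_K=1-\frac1{4L}$, in order. Choose the adjacent pair $\theta_j,\theta_{j+1}$ with the largest increase in returned value. Let $\bar Y$ be the average of its two values.
3. For each unlabeled arm $k$, run $\mathrm{Steer}(\theta_j)$ and let $S$ be the current value of $h+1$. Recommend $k$ for $\lceil4LS/K\rceil+M_0$ rounds. Label it trusted if the average of $\chi_h$ over the last $M_0$ rounds exceeds $\bar Y$, and untrusted otherwise.

From now on, the algorithm chooses only the *class* of each recommendation. The arm is chosen by one of two copies of UCB (Auer et al., 2002a), one for each class. UCB is updated only when its recommendation is followed. The index of an arm with $j$ samples is its sample mean plus $\sqrt{2\iota/j}$, or $+\infty$ if $j=0$.

**Stage 2: estimation of the conflict.** Recommend trusted arms for $M$ rounds. Then recommend untrusted arms until $x_h=1/2$; call this the *first descent*. Next, repeat pairs of rounds, each consisting of a trusted and then an untrusted recommendation.

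After each pair, estimate $r^{\mathsf t}$ and $r^{\mathsf u}$ by the average rewards collected by the two UCB copies. Estimate $r^{\mathsf{own}}$ by the average reward in the rounds since Stage 1 with $\chi_h=0$. (Empty averages are zero.) Differences of these estimates give $\hat v$ and $\hat g$. Stop after the first number $n\ge M$ of pairs for which

$$
|\hat v|\vee|\hat g|\ge5\gamma_n+M/n. \tag{3}
$$

Let $N$ be the common value of $\alpha_h$ and $\beta_h$ at that moment, and set $\eta=C_3\iota N/H$.

**Stage 3: selection of a plan.** If $\hat g\le0$, select the plan $(1,1)$. Otherwise let $\hat b=1\wedge(\hat v_+/\hat g)$, and select $(0,0)$ if $\hat b\le\eta$.

In the remaining *main case*, recommend untrusted arms until $x_h\le\sigma\hat b$; call this the *second descent*. For every round $h$ of either descent, set $\hat\phi=\chi_h$ on $(x_{h+1},x_h]$. Set $\hat\phi=1$ above the level at which the first descent began.

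Now bisect the interval $[\sigma\hat b,\hat b]$. While the current interval is longer than $\eta$, let $z$ be its midpoint and compute

$$
\hat\Lambda(z)=\frac{\mathrm{Probe}(z,M)}z-\int_z^{\hat b}\frac{\hat\phi(\theta)}{\theta^2}\,d\theta .
$$

Keep the upper half if $\hat v\hat\Lambda(z)\le(\hat v-\hat g)_+$, and the lower half otherwise. Select $(\hat b,\hat z)$, where $\hat z$ is any point of the final interval.

**Stage 4: building and spending.** Follow rule (1) for the selected plan.

### 3.3 Minimax optimal regret

Define the *flatness modulus* of the link by

$$
w_\phi(\epsilon)=\max\{x'-x:\ 0\le x\le x'\le1,\ \phi(x')-\phi(x)\le\epsilon\}.
$$

The following upper bound is proved in Appendix B.

**Theorem 2.** *Under Assumptions 1 and 2, for every trust set, every own policy and every $\epsilon\in(0,1]$, the algorithm satisfies*

$$
\mathsf{reg}_H\le C\iota^3\Big(\frac K{\epsilon^2}+H\epsilon\,w_\phi(\epsilon)+K^4\Big).
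$$

The next result, proved in Appendix C, shows that a flat stretch is costly even when the link is known.

**Theorem 3.** *Let $K\ge3$, let $\phi$ be regular, and let $t_h=\phi(x_h)$. Suppose that $[z_0,z_0+w]\subset(0,1]$ and $0<\epsilon\le w\wedge c$ satisfy*

$$
\tfrac14\le\Lambda_1(z_0)\le\tfrac12,\qquad \phi(z_0+w)-\phi(z_0)\le\epsilon .
$$

*For every policy, even one that is given $\phi$ and $\mathcal T$, there is an instance with this link on which*

$$
\mathsf{reg}_H\ge c\min\Big\{\frac{1+Kw}{\epsilon^2},\ H\epsilon w\Big\}-C\iota .
$$

To compare the two bounds, let $\omega:[0,1]\to[0,1]$ be concave and nondecreasing, with $\omega(1)=1$. Let $\mathfrak R(\omega)$ be the minimax regret over all instances that satisfy Assumptions 1 and 2 and have $w_\phi\le L\omega$ on $(0,1]$. For $1\le k\le H$, let $\epsilon_k$ solve

$$
H\epsilon^3\omega(\epsilon)=k .
$$

**Corollary 1.** *If $K\ge3$ and $H\ge CK$, then*

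$$
\epsilon_1^{-2}+\sqrt{KH}\ \lesssim\ \mathfrak R(\omega)\ \lesssim\ \iota^3\big(K\epsilon_K^{-2}+K^4\big),
\qquad\text{and}\qquad K\epsilon_K^{-2}\le\sqrt K\,\epsilon_1^{-2}.
$$

*For $\omega\equiv1$, we also have $\mathfrak R(\omega)\gtrsim K^{1/3}H^{2/3}$.*

Three implications deserve emphasis.

*(1) The minimax rate.* For fixed $K$ and every $\omega$, we have $\mathfrak R(\omega)=\widetilde\Theta(\epsilon_1^{-2})$. The choices $\omega(\epsilon)=\epsilon$, $\omega(\epsilon)=\epsilon^{1/p}$ and $\omega\equiv1$ give the table in Section 1.1. For the first and last choices, the dependence on $K$ is also tight beyond the burn-in. For intermediate moduli, a gap of at most $\sqrt K$ remains.

*(2) Responsive implementers.* If the slope of $\phi$ is at least $1/L$, the choice $\epsilon=(K/H)^{1/4}$ gives regret $\widetilde O(\sqrt{KH}+K^4)$. This covers the first three models of Remark 1.

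*(3) Both conflict and flatness are needed for slower rates.* If alignment is known, one can run Stage 1 and then UCB on the trusted arms. By Lemma 2 below, with high probability every round after Stage 1 has $1-t_h\lesssim K^3\iota/h+h^{-1/2}$. The regret is therefore $\widetilde O(\sqrt{KH}+K^3)$ for every regular link, however flat.

One might expect an implementer who always retains some trust to be easier to advise. The last result, proved in Appendix D, shows that the condition $\phi(0)=0$ cannot be dropped from Theorem 2.

**Theorem 4.** *Let $K=2$ and let $H$ be sufficiently large. There are two instances that differ only in their links, on one of which any given policy has regret at least $cH^{2/3}/\iota^2$. Both instances have $t_h=\phi(x_h)$. Both links have slopes in $[1/2,1]$ and satisfy Assumption 2, except that $\phi(0)>0$.*

## 4 Analysis

Let $\Delta(k)$ be the gap between arm $k$ and the best arm of its own class. Relative to $r^{\mathsf{own}}$, a followed recommendation gains $v-gy_h-\Delta(a_h^{\mathsf{pm}})$ in expectation. Assumption 1 therefore gives, for every policy,

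$$
V(\pi)=Hr^{\mathsf{own}}+\mathbb E[G]-\mathbb E\sum_{h\le H}\chi_h\Delta(a_h^{\mathsf{pm}})+O(\sqrt H),
\qquad G:=\sum_{h\le H}\phi(x_h)(v-gy_h). \tag{4}
$$

The error term vanishes when $t_h=\phi(x_h)$. UCB controls the sum of gaps, so the main task is to understand $G$. Define $\Phi(x)=\int_0^x\phi(\theta)\,d\theta$ and

$$
A(x)=(v-gx)\phi(x)+g\Phi(x)=v\phi(0)+\int_0^x(v-g\theta)\,d\phi(\theta).
$$

For $b,z\in[0,1]$, put

$$
\begin{aligned}
f(b,z)&=\int_0^1A\Big(b\wedge\frac zs\Big)\,ds-g\Phi(z)\\
&=v\phi(0)+\int_0^b(v-g\theta)\Big(1\wedge\frac z\theta\Big)\,d\phi(\theta)-g\Phi(z),
\end{aligned}\tag{5}
$$

where the second line follows from Fubini's theorem. When $v\ge0$, also put

$$
b^\star=\max\{\theta\in[0,1]:v-g\theta\ge0\},\qquad F(z)=f(b^\star,z),\qquad W=\max_{z\in[0,1]}F(z).
$$

**Lemma 1.** *Let $\phi:[0,1]\to[0,1]$ be nondecreasing and $L$-Lipschitz. The following hold for every sequence of recommendations.*

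*(a) $G=\sum_{h\le H}A(x_h)-gH\Phi(x_{H+1})+O(m\iota)$.*

*(b) If $z\le b$, $Q\ge1$ and $|\alpha_h-\alpha_h^{b,z}|\le Q$ for all $h\le H+1$, then $G=Hf(b,z)+O(mQ\iota)$.*

*(c) Suppose $v\ge0$, and let $\bar x_h=b^\star\wedge\frac{\alpha_{H+1}}{h+1}$. Then $G=HW-\ell+O(m\iota)$, where*

$$
\ell=H\big(W-F(x_{H+1})\big)+\sum_{h\le H}\big(A(\bar x_h)-A(x_h)\big). \tag{6}
$$

*Each difference in (6) is nonnegative.*

*(d) Suppose $v\ge0$. For $0<z\le z'\le1$,*

$$
F'(z)=\int_z^1\Big(\frac v\theta-g\Big)_+d\phi(\theta)-g\phi(z),
\qquad
F'(z)-F'(z')=\int_z^{z'}\Big(\frac v\theta\vee g\Big)\,d\phi(\theta). \tag{7}
$$

*In particular, $F$ is concave and has a maximizer in $[0,b^\star]$.*

Part (d) explains the role of flatness: the slope of the link determines the curvature of the planning problem.

### 4.1 Regret upper bound

An error of size $\epsilon$ in $F'$ moves the chosen terminal level by about $w_\phi(\epsilon)$ when $m\asymp1$. It therefore costs about $H\epsilon w_\phi(\epsilon)$.

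Three features of the algorithm achieve this accuracy cheaply. First, rule (3) lengthens exploration when $m$ is small, which is when the curvature is weak and exploration is inexpensive. Second, the link is never estimated uniformly. The descents estimate all the integrals in (2) at once, and point values are needed at only $O(\iota)$ levels. Third, although each change of level multiplies the elapsed time, the bisection steps shrink geometrically. This keeps $\alpha_h$ within $O(\iota N)$ of the plan that is eventually selected, so Lemma 1(b) bounds the whole cost of exploration.

### 4.2 Regret lower bounds

We construct nearby instances whose optimal terminal levels lie on opposite sides of a flat stretch. Observing the own policy requires noncompliance, which costs a constant per observation. Sampling an untrusted arm is cheaper, because it can be postponed until just before the earliest plausible switch. By (6), however, each such sample still costs order $w$. These two prices produce the numerator $1+Kw$ in Theorem 3.

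## 5 Discussion

When trust conflicts with reward, the difficulty of learning is set by how sharply the implementer responds to the track record. A responsive implementer can be advised at the classical bandit rate, even though her trust set and response curve are unknown. A flat response can make the decision of when to spend trust the dominant source of regret.

Several questions remain. We have not determined the exact dependence on $K$ for intermediate moduli, and we have not optimized the burn-in. The tuning of $\epsilon$ uses an upper bound on flatness, and we do not know whether one algorithm can be optimal for all moduli simultaneously. It would also be valuable to treat a drifting own policy, arms with individual approval probabilities, and Markov decision processes.

## A Proof of Theorem 1

**Proof of Lemma 1.** (a) We have $x_{h+1}-x_h=(y_h-x_h)/(h+2)$. Since $\Phi'=\phi$ is $L$-Lipschitz,

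$$
(h+2)\Phi(x_{h+1})-(h+1)\Phi(x_h)=\Phi(x_h)+\phi(x_h)(y_h-x_h)+O(1/h).
$$

Summing over $h$ gives

$$
\sum_h\phi(x_h)(y_h-x_h)=H\Phi(x_{H+1})-\sum_h\Phi(x_h)+O(\iota).
$$

Now substitute $v-gy_h=(v-gx_h)-g(y_h-x_h)$ in the definition of $G$.

(b) The function $A$ is $2Lm$-Lipschitz and $|A|\lesssim m$. Hence $s\mapsto A(b\wedge(z/s))$ has magnitude and total variation $O(m)$. Comparing its integral with a Riemann sum gives, for all $b,z\in[0,1]$,

$$
\sum_{h\le H}A\Big(b\wedge\frac{z(H+2)}{h+1}\Big)-gH\Phi(z)=Hf(b,z)+O(m). \tag{8}
$$

Under the hypothesis of (b), $x_h$ is within $Q/(h+1)$ of the argument of $A$ in (8). Also, $x_{H+1}$ is within $Q/(H+2)$ of $z$. Part (a) now gives the claim.

(c) The identity follows from (a) and from (8) with $(b,z)=(b^\star,x_{H+1})$. The function $A$ is nondecreasing on $[0,b^\star]$ and nonincreasing on $[b^\star,1]$. Since $x_h\le\alpha_{H+1}/(h+1)$, we obtain $A(x_h)\le A(\bar x_h)$.

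(d) Differentiating (5) gives the first formula. The second follows from $(a-g)_++g=a\vee g$. If $b^\star<1$, then $g>0$ and $F'=-g\phi\le0$ on $(b^\star,1]$. ∎

**Tracking a plan.** The increments of $\alpha_h^{b,z}$ lie in $[0,1]$. Therefore, in any round governed by (1),

$$
|\alpha_{h+1}-\alpha_{h+1}^{b,z}|\le|\alpha_h-\alpha_h^{b,z}|\vee1. \tag{9}
$$

A plan followed from round 1 thus satisfies Lemma 1(b) with $Q=1$. Suppose $v\ge0$, and let $z^\star\le b^\star$ maximize $F$. By (4) and Lemma 1,

$$
V^\star=H(r^{\mathsf{own}}+W)+O(\sqrt H), \tag{10}
$$

and the plan $(b^\star,z^\star)$ attains this value up to the same error. If $t_h=\phi(x_h)$, the error is $O(\iota)$. So far we have used only that $\phi$ is nondecreasing and Lipschitz.

**The maximizer.** Now let $\phi$ be regular and $v>0$, and write $b=b^\star$. For $0<z\le b$, equations (2) and (7) give

$$
F'(z)=\phi(b)\Big(\frac vb-g\Big)-v\Lambda_b(z)=(v-g)_+-v\Lambda_b(z). \tag{11}
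$$

For $z\le b/2$, we have $b/\theta-1\ge1$ on $[z,b/2]$, so

$$
b\Lambda_b(z)=\phi(z)-\int_z^b\Big(\frac b\theta-1\Big)d\phi(\theta)\le2\phi(z)-\phi(b/2)\le2Lz-\frac b{2L}.
$$

Thus $\Lambda_b(\sigma b)\le0$, and this holds for every $b\in(0,1]$. When $g>0$, it follows that

$$
F'(\sigma b^\star)\ge0\ge-g\phi(b^\star)=F'(b^\star). \tag{12}
$$

So $F'$ has a zero $z^\star\in[\sigma b^\star,b^\star]$. This zero maximizes $F$, and by (11) it solves the equation in the theorem.

Finally, splitting the integral in (5) at $z\le b^\star$ gives

$$
F(z)=A(z)+z\big(F'(z)+g\phi(z)\big)-g\Phi(z)=v\phi(z)+zF'(z).
$$

Hence $W=v\phi(z^\star)$, and (10) completes the proof. ∎

## B Proof of Theorem 2

We may assume $H\ge10M$, since otherwise the bound is trivial.

**The good event.** Let $\mathcal E$ be the event on which the following hold.

1. For all $1\le i\le j\le H$, we have $|\sum_{h=i}^j(\chi_h-t_h)|\le\sqrt{2(j-i+1)\iota}$. The same bound holds when the sum is restricted to even or to odd $h$.
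2. For every arm $k$ and $j\le H$, the first $j$ rewards of $k$ given to UCB have average within $\sqrt{2\iota/j}$ of $r(k)$. The analogous bound holds for the own-policy rewards after Stage 1.

By the Azuma–Hoeffding inequality, each condition fails with probability at most $2e^{-4\iota}$. A union bound gives $\mathbb P(\mathcal E^c)\le1/H$. We work on $\mathcal E$ until the final step.

UCB selects an arm with $j\ge1$ samples only if its gap is at most $2\sqrt{2\iota/j}$. Sum over $j$, and apply the Cauchy–Schwarz inequality over the arms to both the gaps and the sampling errors. For the first $n$ followed recommendations of either copy, this gives

$$
\text{sum of gaps}\lesssim\sqrt{Kn\iota},\qquad
|\text{average reward}-\text{best mean in the class}|\lesssim\sqrt{K\iota/n}. \tag{13}
$$

**Steering.** Let $D=z(h+1)-\alpha_h$. Under the steering rule, a positive $D$ decreases by $1-z$ and a nonpositive $D$ increases by $z$. Consequently, $\mathrm{Steer}(z)$ uses only one class of arms, and the inequality $|D|\le1$ persists throughout a probe. If $|D|>1$ initially, the number of steering rounds is at most

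$$
1+\frac{|D|-1}{1-z}\quad\text{when }D>1,\qquad 1+\frac{|D|-1}{z}\quad\text{when }D<-1. \tag{14}
$$

### Stage 1: trust set identification

**Lemma 2.** *On $\mathcal E$, Stage 1 labels every arm correctly, or correctly concludes that all arms have the same type. Its length is $H_0\lesssim K^3\iota$.*

*Proof.* Every measurement averages $\chi_h$ over $M_0$ consecutive rounds with $h>M_0$. It differs from the corresponding average of $\phi(x_h)$ by at most $\sqrt{2\iota/M_0}+L/\sqrt{M_0}$. Choose $C_0$ so that this quantity plus $L/M_0$ is less than $\kappa$.

*Step 1.* If arms $1,\dots,k$ all have type $y$, then $|x_h-y|\le1/M_0$ during the $k$-th measurement. Hence $|Y_k-y|<\kappa$. If $k$ is the first arm of the other type, then during its measurement

$$
|x_h-y|\ge\frac{M_0+1}{2KM_0+1}\ge\frac1{2K}.
$$

Regularity gives $|\phi(x_h)-y|\ge8\kappa$, so $|Y_k-y|>7\kappa$. Step 1 is therefore correct.

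*Step 2.* Each probe is accurate to within $\kappa$, and $\phi(\theta_K)-\phi(\theta_0)\ge1/2$. The largest measured increase is thus at least $1/(2K)-2\kappa\ge6\kappa$. For the chosen pair,

$$
\phi(\theta_j)\le\bar Y-2\kappa,\qquad\phi(\theta_{j+1})\ge\bar Y+2\kappa .
$$

*Step 3.* Suppose that all earlier labels are correct, so that $\alpha_h$ is known. If $k$ is untrusted, then $x_h\le\theta_j+1/M_0$ during its measurement. If $k$ is trusted, then during its measurement

$$
1-x_h\le\frac{(1-\theta_j)S+1}{S(1+4L/K)}\le1-\theta_{j+1}+\frac1{M_0}.
$$

Here we used $(1-\theta_j)/(1-\theta_{j+1})\le1+4L/K$. In both cases, comparison with $\bar Y$ gives the correct label.

*Length.* Step 1 takes at most $2KM_0$ rounds. All steering targets lie in $[\frac1{4L},1-\frac1{4L}]$, so by (14) each steering takes at most $4L|D|$ rounds. The first steering in Step 2 and the first in Step 3 each multiply the clock $S=h+1$ by at most $1+4L$. Every other steering starts with $|D|\lesssim S/K+M_0$. Hence each of the $O(K)$ remaining operations replaces $S$ by at most $(1+C/K)S+CM_0$. It follows that $H_0\lesssim KM_0$. ∎

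If one class is empty, then $G$ does not depend on the policy. Equations (4) and (13) then bound the regret by $O(H_0+\sqrt{KH\iota})$, which suffices by the last line of this appendix. From now on, both classes are nonempty. We choose $C_1$ so that $M\ge H_0+1$.

### Stage 2: estimation of the conflict

The first descent starts with $\beta_h\le M<\alpha_h\le2M$. It therefore reaches level $1/2$ exactly, within the first $4M$ rounds.

During the subsequent pairs, $t_h\in[\frac1{4L},1-\frac1{4L}]$ if $C_1$ is large. By the first condition in $\mathcal E$, after $n\ge M$ pairs each of the three reward averages uses at least $n/(8L)$ samples. By (13) and the second condition, for large $C_2$,

$$
|\hat v-v|\vee|\hat g-g|\le\gamma_n .
$$

Whenever test (3) fails, we have $m\le6\gamma_n+M/n$, and so $mn\lesssim M+\sqrt{KH\iota}$.

If the horizon ends before the test passes, then the test fails for some $n\ge H/4$. The value of $G$ under any two sequences of recommendations differs by at most $4mH\lesssim M+\sqrt{KH\iota}$. This will suffice.

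Otherwise, let $n$ be the final number of pairs and put $\delta=\gamma_n/m$. Passing the test gives $m\ge4\gamma_n+M/n$. Moreover, $M\le N\le3n$, and either $n=M$ or the test failed at $n-1$. Therefore

$$
\delta\le\frac14,\qquad \delta^2\le\frac{C_2^2K\iota}{mM}\lesssim\frac{\epsilon^2}m,\qquad mN\lesssim M+\sqrt{KH\iota}. \tag{15}
$$

### Stage 3: selection of a plan

**Lemma 3.** *If $(b,z)$ is the selected plan, then $|\alpha_h-\alpha_h^{b,z}|\lesssim\iota N$ for all $h\le H+1$. In the main case, Stage 3 ends with $h+1\le\sigma H$.*

*Proof.* Until the end of Stage 2, the difference is at most $h+1\le2N$. By (9), it remains only to treat Stage 3 in the main case.

Let $z_0=\sigma\hat b$, and let $z_1,\dots,z_J$ be the bisection points. Since $\eta\ge1/H$, we have $J\lesssim\iota$. Let $S_0$ be the value of $h+1$ after the second descent, and let $S_j$ be its value after probe $j$. Put $Q_j=S_j(\hat b-z_j)$. As $S_0\le N/z_0+1$, we have $Q_0\le N/\sigma+1$.

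By (14),

$$
S_j\le M+1+S_{j-1}\cdot
\begin{cases}(1-z_{j-1})/(1-z_j),&z_j>z_{j-1},\\ z_{j-1}/z_j,&z_j<z_{j-1}.\end{cases}
$$

The function $z\mapsto(\hat b-z)/(1-z)$ is nonincreasing. Hence $Q_j\le\rho_jQ_{j-1}+M+1$, where $\rho_j=1$ for an upward move, and for a downward move

$$
\rho_j=\frac{z_{j-1}}{z_j}\cdot\frac{\hat b-z_j}{\hat b-z_{j-1}} .
$$

The step lengths are $s_j=|z_j-z_{j-1}|=2^{-j}(1-\sigma)\hat b$. The first factor in $\rho_j$ is at most $1+s_j/(\sigma\hat b)$, so the product of these factors is at most $e^{1/\sigma}$.

If the first downward move has index $i$, then $z_j\le z_{i-1}=\hat b-s_{i-1}$ for all $j\ge i-1$. The second factor is then at most $1+s_j/s_{i-1}$, so the product of these factors is at most $e$. We conclude that

$$
Q_j\lesssim N+JM\lesssim\iota N,
$$

with a constant independent of $C_3$.

Every $z_j$ satisfies $\hat b-z_j\ge\eta/2$. Thus $S_j\le2Q_j/\eta\le\sigma H$ for large $C_3$. Since $\hat z\ge\sigma\hat b$, it follows that $\alpha_h^{\hat b,\hat z}=\hat b(h+1)$ throughout Stage 3.

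The difference $\hat b(h+1)-\alpha_h$ is monotone during the second descent and during each steering. At the end of that descent it is within 1 of $Q_0$. During the measurement of probe $j$, it is within 1 of $(h+1)(\hat b-z_j)\in[0,Q_j]$. It is therefore $O(\iota N)$ in absolute value throughout. ∎

**Lemma 4.** *At every bisection point $z$, we have $|\hat\Lambda(z)-\Lambda_{\hat b}(z)|\lesssim\epsilon/z$.*

*Proof.* The probe differs from $\phi(z)$ by $O(\sqrt{\iota/M})=O(\epsilon)$. It remains to bound $\int_z^{\hat b}(\hat\phi-\phi)\theta^{-2}d\theta$.

The first descent starts at a level that is above $1/2$ and within $(H_0+1)/M$ of 1. The part of the integral above that level is $O(H_0^2/M^2)$, because $1-\phi(\theta)\le L(1-\theta)$. This is $O(\epsilon)$, since

$$
M\ge\iota\,(K\epsilon^{-2})^{1/4}(K^4)^{3/4}\ge\iota K^3\epsilon^{-1/2}.
$$

The rest of $[z,\hat b]$ is covered by the cells $(x_{h+1},x_h]$ of the two descents. Within a descent, $\alpha_h$ equals a constant $\alpha\ge M$, and each cell has mass exactly $1/\alpha$ under $\theta^{-2}d\theta$. The cells contained in $[z,\hat b]$ correspond to consecutive rounds $h\le\alpha/z$. Each contributes

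$$
\alpha^{-1}\big(\chi_h-t_h+O(h^{-1/2})\big).
$$

At most two further cells meet $[z,\hat b]$, and each contributes at most $1/\alpha$ in absolute value. On $\mathcal E$, the total from a descent is thus $O(\sqrt{\iota/(\alpha z)})=O(\epsilon/z)$. ∎

Write $\psi(\xi)=\xi w_\phi(\xi)$ for $\xi>0$. Splitting an interval into pieces on which $\phi$ rises equally shows that $w_\phi(\lambda\xi)\le\lceil\lambda\rceil w_\phi(\xi)$. Since $w_\phi\le1$ and $w_\phi(1)=1$, the nondecreasing function $\psi$ satisfies

$$
\psi(\lambda\xi)\le2\lambda^2\psi(\xi)\ \ (\lambda\ge1),\qquad\psi(\xi)\le\xi,\qquad\psi(\xi)\ge\xi^2/2\ \ (\xi\le1). \tag{16}
$$

When $g\le0$, define $W=u=f(1,1)$. This agrees with the earlier definition when $v\ge0$, because then $F'\ge0$. In every case, all sequences of recommendations satisfy $G\le HW+O(\iota)$. For $g>0$ this is Lemma 1(c), and for $g\le0$ each term of $G$ is at most $u$.

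**Lemma 5.** *The selected plan $(b,z)$ satisfies $W-f(b,z)\lesssim\iota^2\psi(\epsilon)+m\eta$.*

*Proof.* If $g\le0$ and $\hat g\le0$, the loss is zero. In all other cases, $v\ge0$ and $m=v\vee g$. This is immediate if $g>0$. If $g\le0<\hat g$, then $|g|\le m/4$, so $|v|=m$, and $v=u+g\ge-m/4$ forces $v=m$.

We first show that, for $z\in(0,1]$,

$$
|F'(z)|\le m\xi\quad\Longrightarrow\quad W-F(z)\le m\psi(\xi). \tag{17}
$$

Let $z^\star$ maximize $F$. Between $z$ and $z^\star$, the derivative has constant sign and magnitude at most $m\xi$. By (7), $m|\phi(z)-\phi(z^\star)|\le m\xi$. Hence $|z-z^\star|\le w_\phi(\xi)$, and integrating $F'$ proves (17).

*Case 1: $\hat g\le0<g$.* Here $g\le\delta m$, $v=m$ and $b^\star=1$. Since $F'(1)=-g$, the plan $(1,1)$ loses at most $m\psi(\delta)$.

In the remaining cases, $\hat g>0$. For $\theta$ strictly between $b^\star$ and $\hat b$, the numbers $v-g\theta$ and $\hat v-\hat g\theta$ have weakly opposite signs. Thus $|v-g\theta|\le2\delta m$. If $|g|<m/2$, no such $\theta$ exists, because $v-g\theta>m/2$. Otherwise, these $\theta$ lie in an interval of length at most $8\delta$. By (5), for every $z$,

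$$
|\hat b-b^\star|\le8\delta,\qquad F(z)-f(\hat b,z)\le16Lm\delta^2. \tag{18}
$$

*Case 2: $\hat b\le\eta$.* We have $f(0,0)=0$. If $g>0$, then $W\le v\phi(b^\star)$ and $v\le mb^\star$. If $g\le0$, then $b^\star=1$ and $W\le2m$. Either way,

$$
W\lesssim m(b^\star)^2\lesssim m(\eta+\delta^2).
$$

*Case 3: the main case.* Let $\hat F$ be the function $F$ formed from $(\hat v,\hat g)$ and the true link. By (11) and (12),

$$
\hat F'(z)=(\hat v-\hat g)_+-\hat v\Lambda_{\hat b}(z)\quad(0<z\le\hat b),\qquad\hat F'(\sigma\hat b)\ge0\ge\hat F'(\hat b).
$$

Note that $\hat v/\hat b=\hat v\vee\hat g\le2m$. By Lemma 4, each bisection test evaluates $\hat F'$ to within $Cm\epsilon$. Hence $\hat F'\ge-Cm\epsilon$ at the left end of every bisection interval, and $\hat F'\le Cm\epsilon$ at its right end. By (2), $\hat F'$ is $O(m)$-Lipschitz on $[\sigma\hat b,\hat b]$. Therefore $|\hat F'(\hat z)|\lesssim m(\epsilon+\eta)$.

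Since $\hat z\ge\sigma\eta\ge1/H$, the first formula in (7) gives

$$
|F'(\hat z)-\hat F'(\hat z)|\le\delta m\big(1+2L\log(1/\hat z)\big)\lesssim\iota\delta m .
$$

By (17) and (18), the loss is at most $m\psi\big(C(\iota\delta+\epsilon+\eta)\big)+Cm\delta^2$.

In all three cases, (15) gives $\delta\lesssim\epsilon/\sqrt m$. By (16),

$$
m\psi\big(C\iota\epsilon/\sqrt m+C\eta\big)\lesssim\iota^2\psi(\epsilon)+m\eta,\qquad m\delta^2\lesssim\epsilon^2\le2\psi(\epsilon).
$$

This proves the lemma. ∎

### Combining the stages

On $\mathcal E$, Lemmas 1(b), 3 and 5, together with (15), give

$$
HW-G\lesssim\iota^2H\psi(\epsilon)+m\eta H+\iota^2mN\lesssim\iota^2\big(H\psi(\epsilon)+M+\sqrt{KH\iota}\big).
$$

The final bound also holds if the horizon ends during Stage 2, because $HW-G\le4mH$. By (13), the sum of within-class gaps is at most $H_0+C\sqrt{KH\iota}$. The event $\mathcal E^c$ contributes $O(1)$ to each expectation.

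Since $V^\star\le H(r^{\mathsf{own}}+W)+O(\sqrt H)$, equation (4) yields

$$
\mathsf{reg}_H\lesssim\iota^3\big(K\epsilon^{-2}+K^4+H\psi(\epsilon)+\sqrt{KH}\big).
$$

Finally, $\sqrt{KH}\le\frac12(K\epsilon^{-2}+H\epsilon^2)\le K\epsilon^{-2}+H\psi(\epsilon)$ by (16). ∎

## C Proof of Theorem 3 and Corollary 1

**A testing lemma.** Fix a policy, a round $h_1\le H$, and instances $0,1,\dots,J$ with a common trust set. Suppose that each instance has $v\ge0$ and $t_h=\phi(x_h)$, for a nondecreasing $L$-Lipschitz link that may depend on the instance. Let $\ell_j$ be the loss (6) in instance $j$.

Let $P_{j,h}$ be the law of the feedback in round $h$ of instance $j$, given the history and $a_h^{\mathsf{pm}}$. Define

$$
I_h=\frac1J\sum_{j=1}^J\mathsf{KL}(P_{0,h}\,\|\,P_{j,h}),\qquad I=\sum_{h<h_1}I_h .
$$

**Lemma 6.** *Let $E$ be an event determined by the rounds before $h_1$. Suppose that $\ell_j\ge R$ on $E$ for every $j\ge1$, and that $\ell_0\ge R$ on $E^c\cup\{I>1/8\}$. Then the regret is at least $3R/8-C\iota$ on some instance.*

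*Proof.* The value of $I_h$ is determined before the feedback of round $h$. Stop the interaction just before the feedback of the first round at which the running sum of the $I_h$ exceeds $1/8$, or at the start of round $h_1$ if that comes first. The event $E'=E\cap\{I\le1/8\}$ is determined by the stopped history.

By the chain rule, the divergences between the laws of the stopped history average at most $1/8$. Pinsker's and Jensen's inequalities give

$$
\frac1J\sum_{j=1}^J\mathbb P_j(E')\ge\mathbb P_0(E')-\frac14 .
$$

Hence either $\mathbb P_0(E'^c)\ge3/8$, or $\mathbb P_j(E')\ge3/8$ for some $j\ge1$. The losses are nonnegative, so some instance has $\mathbb E_j\ell_j\ge3R/8$. By (4), (10) and Lemma 1(c), its regret is at least $\mathbb E_j\ell_j-C\iota$. ∎

**The instances for Theorem 3.** We may assume $wH\ge20$, since otherwise the bound is vacuous. Let $\lambda=\Lambda_1(z_0)$ and $\epsilon'=\epsilon/\sigma$. Take $c$ small enough that $d:=21\epsilon'\le1/4$.

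Because $\Lambda_1(\sigma)\le0<\lambda$, we have $z_0>\sigma$. By (2),

$$
\lambda\le\Lambda_1(z)\le\lambda+\epsilon'\qquad\text{for }z\in[z_0,z_0+w].
$$

Put $\rho=\lambda+2\epsilon'\in[1/4,3/5]$. Instance 0 has $\mathcal T=\{1\}$, an own policy uniform on $\{1,2\}$, and Bernoulli rewards with means

$$
r(1)=\frac\rho{1+\rho}\in\Big[\frac15,\frac38\Big],\qquad r(2)=0,\qquad r(k)=\frac12\quad(k\ge3).
$$

Then $u/v=\rho$, $u\ge1/10$, $g\ge1/8$ and $v\le2/5$. We use two separate families of alternatives.

- **Family A** has one member. Its own policy picks arm 1 with probability $1/2+d$ and arm 2 otherwise. This lowers $u/v$ by at least $gd\,r(1)/v^2\ge d/7$.
- **Family B** has one member for each $k\ge3$, in which $r(k)=1/2+d$. This lowers $u/v$ by $\rho d/(v+d)\ge d/4$.

Every alternative has $0\le u/v\le\lambda-\epsilon'$ and $v\ge1/8$. All instances have $b^\star=1$. By (11),

$$
F_0'\ge\epsilon'/8\ \text{ on }(0,z_0+w],\qquad F_j'\le-\epsilon'/8\ \text{ on }[z_0,1]\quad(j\ge1). \tag{19}
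$$

**The losses.** Let $\zeta_i=z_0+iw/5$, $h_1=\lceil\zeta_2H\rceil$ and $h_2=\lfloor\zeta_3H\rfloor$. Then $h_2-h_1\ge wH/10$. Define

$$
E=\{\alpha_{h_1}\ge\zeta_1(H+2)\}.
$$

On $E$, we have $x_{H+1}\ge\zeta_1$. By (19), $\ell_j\gtrsim H\epsilon w$ for every alternative.

Now consider instance 0. If $x_{H+1}\le\zeta_4$, then (19) gives $\ell_0\gtrsim H\epsilon w$. Suppose instead that $x_{H+1}>\zeta_4$. Then $\bar x_h=1$ for all $h\le h_2$. Since $v-g\theta\ge u$ on $[0,1]$, equation (6) gives

$$
\ell_0\ge u\sum_{h\le h_2}(1-t_h)\ge\frac{u(h_2-h_1)\beta_{h_1}}{L(H+1)}\gtrsim w\beta_{h_1}. \tag{20}
$$

The second inequality uses $1-\phi(x)\ge(1-x)/L$ and the monotonicity of $\beta_h$. We apply (20) three times, using $\mathsf{KL}(\mathsf{Bern}(\frac12)\,\|\,\mathsf{Bern}(\frac12+d))\le4d^2$.

- On $E^c$, we have $\beta_{h_1}\ge wH/5-1\ge wH/10$. Hence $\ell_0\gtrsim Hw^2\ge H\epsilon w$.
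- In Family A, only rounds with $\chi_h=0$ are informative, so $I\le4d^2\sum_{h<h_1}(1-t_h)$. Thus $I>1/8$ implies $\ell_0\gtrsim\epsilon^{-2}$.
- In Family B, a round is informative about alternative $k$ only if $k$ is recommended, so $I\le4d^2\beta_{h_1}/(K-2)$. Thus $I>1/8$ implies $\ell_0\gtrsim Kw\epsilon^{-2}$.

Applying Lemma 6 to each family and taking the larger bound proves Theorem 3. ∎

**Proof of Corollary 1.** The upper bound is Theorem 2 with $\epsilon=\epsilon_K$. By concavity, $\omega(\epsilon)/\epsilon$ is nonincreasing and at least 1. Hence $K\le(\epsilon_K/\epsilon_1)^4$, which gives $K\epsilon_K^{-2}\le\sqrt K\epsilon_1^{-2}$. Also, $\epsilon_1\le H^{-1/4}$.

For the bound $\sqrt{KH}$, take $t_h=x_h$, $\mathcal T=[K]$, and an own policy that always picks arm 1. The identity link belongs to every class, and $V^\star\ge Hr^\star-O(\iota)$. An ordinary bandit algorithm can simulate this implementer. For $H\ge K$, every bandit algorithm has regret $\Omega(\sqrt{KH})$ on some Bernoulli instance (Auer et al., 2002b, Theorem 5.1 and its proof). Thus $\mathfrak R(\omega)\gtrsim\sqrt{KH}$.

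If $\omega(\epsilon_1)<8\epsilon_1$, then $\epsilon_1^{-2}\le\sqrt{8H}$, and the first lower bound follows. Otherwise, let $\epsilon=\epsilon_1$ and $w=\omega(\epsilon)/8\in[\epsilon,1/8]$. Let $\phi$ be the continuous link that equals the identity outside $[\frac12,\frac12+2w]$. Give it slope $\epsilon/w$ on the first half of this interval and slope $2-\epsilon/w$ on the second half.

This link is regular for every $L\ge2$, and

$$
w_\phi(\xi)\le\xi+\min\{w,\xi w/\epsilon\}\le2\omega(\xi).
$$

The nonnegative function $\theta-\phi(\theta)$ is supported in $[\frac12,1]$ and has integral at most $w^2$. Therefore

$$
\Lambda_1(1/2)\in[1-\log2,\ 1-\log2+4w^2]\subset[1/4,1/2].
$$

Theorem 3 with $z_0=1/2$ gives $\mathfrak R(\omega)\ge c\epsilon_1^{-2}-C\iota$. The last term is absorbed because $\epsilon_1^{-2}\ge\sqrt H$.

For $\omega\equiv1$, the same construction with $w=1/8$ and $\epsilon=(K/H)^{1/3}$ gives the bound $K^{1/3}H^{2/3}$. ∎

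## D Proof of Theorem 4

Let $\zeta=H^{-1/3}$, and let $b$ solve $b(\log(b/\zeta)-1)=1$. For large $H$, we have $b\asymp1/\iota$, so $\zeta/b\to0$.

Take $\mathcal T=\{1\}$ and deterministic rewards $r(1)=0$ and $r(2)=1$. The own policy picks arm 1 with probability $b$. Then $v=b$, $g=1$ and $b^\star=b$. The two links are

$$
\phi_1(x)=\frac{1+x}2,\qquad\phi_0(x)=\phi_1(x)-\frac{(4\zeta-x)_+}2 .
$$

By (7) and the choice of $b$,

$$
F_1'(z)=\frac b2\log\frac\zeta z\quad(0<z\le b),\qquad F_0'(z)=b\log\frac{2\zeta}z\quad(0<z\le4\zeta).
$$

Both functions $F_j$ are concave, so the optimal terminal levels are $\zeta$ in instance 1 and $2\zeta$ in instance 0.

Let $h_1=\lceil4\zeta H/b\rceil$ and $E=\{\alpha_{h_1}\ge1.2\,\zeta(H+2)\}$. On $E$, we have $x_{H+1}\ge1.2\,\zeta$, so $\ell_1\gtrsim b\zeta H$. Similarly, $\ell_0\gtrsim b\zeta H$ whenever $x_{H+1}\le1.6\,\zeta$.

It remains to bound $\ell_0$ when $x_{H+1}>1.6\,\zeta$. Write $s_h=\zeta(H+2)/(h+1)$, so that $\bar x_h\ge b\wedge1.6s_h$. For $x\le x'\le b$,

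$$
A(x')-A(x)\ge\frac12\int_x^{x'}(b-\theta)\,d\theta .
$$

*On $E^c$.* For $h\in[h_1/2,h_1]$ and large $H$, we have $s_h\in[0.2b,0.55b]$. Also, $x_h\le1.2s_h$ and $\bar x_h\ge1.6s_h$. Each such round contributes at least $cb^2$ to (6). Hence $\ell_0\gtrsim b^2h_1\gtrsim b\zeta H$.

*On $\{I>1/8\}$.* The feedback laws coincide unless $x_h<4\zeta$. In that case, both compliance probabilities are close to $1/2$ and differ by at most $2\zeta$, so $I_h\lesssim\zeta^2$. There are thus at least $c\zeta^{-2}$ rounds $h<h_1$ with $x_h<4\zeta$. Each has $\bar x_h\ge b/3$ and contributes at least $cb^2$ to (6). Hence $\ell_0\gtrsim b^2\zeta^{-2}$.

Lemma 6 now applies with

$$
R\asymp\min\{b\zeta H,\ b^2\zeta^{-2}\}\asymp H^{2/3}/\iota^2,
$$

which proves the theorem. ∎
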